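\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{On the Consistency of the Derivative Estimator for Chernoff Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernoff information is the best error exponent of a Bayesian test between two distributions. Aksoy and Jung estimate it by running a bisection on a $k$-nearest-neighbor estimate of the logarithmic derivative of the Chernoff functional. Their main theorem says that this derivative estimate is $L_2$-consistent for $k\ge5$. We give a short, self-contained proof under the same assumptions. After centering, the mean squared error is controlled by the fourth moment of a single average. That moment vanishes because four nearest-neighbor ratios are asymptotically independent. A brief supplement extends the theorem to all finite moments and all $k\ge2$.
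\end{abstract}

\section{Introduction}

Suppose that independent observations come from one of two distributions $P$ and $Q$, with densities $p$ and $q$, and that both hypotheses have positive prior probability. Chernoff \cite{chernoff} showed that the error probability of the best test decays exponentially in the number of observations. The exponent is the \textbf{Chernoff information}
\begin{align}
C(P,Q)&:=\sup_{s\in[0,1]}-\log C_s,\\
C_s&:=\int p(x)^s q(x)^{1-s}\,dx,
\end{align}
and $C_s$ is the \textbf{Chernoff functional}. When $P\neq Q$ are mutually absolutely continuous, $\log C_s$ is strictly convex and vanishes at $0$ and $1$. The optimal order $s^*\in(0,1)$ is then the only zero of the increasing function
\begin{align}
D_s:=\frac{d}{ds}\log C_s .
\end{align}

Aksoy and Jung \cite{AJ} introduced a $k$-nearest-neighbor ($k$-NN) estimator $\widehat D_s$ of this function and proved that it is $L_2$-consistent. We prove their theorem from two elementary lemmas, both established here, without quoting any result about nearest neighbors.

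\section{Related Work}

\subsection{$k$-Nearest-Neighbor Volumes}

The facts behind our two lemmas are classical. The probability content of a $k$-NN ball is a uniform order statistic; see \cite{KSG,BD}. The rescaled volume of the ball has an Erlang limit \cite{LPS}, and the volumes at two distinct centers become independent \cite{PS}.

Penrose and Yukich \cite{PY} combine local Poisson limits with moment bounds to obtain general laws of large numbers for one sample, and they note that the method extends to higher integer moments. Our fourth-moment computation follows this principle. Moment bounds for $k$-NN distances also appear in \cite{SP}, and a general $L_2$ theory for averages of functions of $k$-NN volumes is developed in \cite{Ryu}.

\subsection{The Chernoff Functional and Its Derivative}

P\'oczos and Schneider \cite{PS} estimate $C_s$ by a constant multiple of an average of powers of $k$-NN volume ratios. The estimator of \cite{AJ} is the logarithmic derivative of theirs, so it contains a quotient of two averages.

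The proof in \cite{AJ}, the only earlier one we know, uses twenty lemmas. It takes the limiting mean and variance of the denominator from \cite{PS} and derives those of the numerator. It then passes to the quotient in probability and returns to $L_2$ by Vitali's theorem. The required moment bounds come from a case analysis of binomial tails.

We keep one device from that proof. To obtain uniform integrability, \cite{AJ} bounds the quotient by the Cauchy--Schwarz and Jensen inequalities, dominating logarithms by powers. Our observation is that, if the numerator is centered first, \emph{this bound already tends to zero}. The convergence of the denominator is then not needed, and neither are the theorems of \cite{PS}, the separate mean and variance calculations, or the passage through convergence in probability. Centering a ratio in this way is an old idea in statistics \cite{Fieller}; see \cite{DL} for general moment bounds on ratios.

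\section{The Estimator}

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ be mutually independent points of $\mathbb R^d$. Fix an integer $k\ge1$, and let $n>k$ and $m\ge k$. Denote by $\rho_k(i)$ the $k$-th smallest of the distances $\|X_i-X_j\|$, $j\ne i$, and by $\nu_k(i)$ the $k$-th smallest of the distances $\|X_i-Y_j\|$. The ratios
\begin{align}
r_i:=\frac{(n-1)\rho_k(i)^d}{m\,\nu_k(i)^d},\qquad 1\le i\le n,
\end{align}
are exchangeable and lie in $(0,\infty)$ almost surely.

Fix $s\in[0,1]$ with $\gamma:=1-s<k$, and let $\psi=\Gamma'/\Gamma$. The estimator of \cite{AJ} is
\begin{align}
\widehat D_s&:=G_{k,s}-\frac{\sum_{i=1}^n r_i^\gamma\log r_i}{\sum_{i=1}^n r_i^\gamma},\\
G_{k,s}&:=\psi(k+\gamma)-\psi(k-\gamma).
\end{align}
To put its error over a common denominator, define
\begin{gather}
f(r):=r^\gamma\,(G_{k,s}-D_s-\log r),\\
S_n:=\frac1n\sum_{i=1}^n f(r_i),\qquad A_n:=\frac1n\sum_{i=1}^n r_i^\gamma,
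\end{gather}
suppressing the dependence on $m$. Then
\begin{align}\label{eq:error}
\widehat D_s-D_s=S_n/A_n .
\end{align}

\section{Asymptotic Consistency}

We work under the hypotheses of \cite{AJ}. The distributions $P$ and $Q$ have a common support $\cM\subseteq\mathbb R^d$, and $p,q$ are their densities with respect to Lebesgue measure $\mu$. We write $\cB(x,\delta)$ for a closed ball and put $\bar c:=\mu(\cB(0,1))$.

\begin{assumption}[Bounded domain]\label{a:dom}
The diameter $\Delta$ of $\cM$ is finite.
\end{assumption}

\begin{assumption}[Bounded densities]\label{a:dens}
There are constants $0<c_-\le c_+<\infty$ such that $p$ and $q$ take values in $[c_-,c_+]$ almost everywhere on $\cM$.
\end{assumption}

\begin{assumption}[Volume regularity]\label{a:vol}
There is $r_{\cM}>0$ such that $\mu(\cB(x,\delta)\cap\cM)\ge r_{\cM}\,\bar c\,\delta^d$ whenever $x\in\cM$ and $0<\delta\le1$.
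\end{assumption}

Limits are taken along an arbitrary sequence of sample sizes with $\min(n,m)\to\infty$. The limiting law of $r_1$ will be that of
\begin{align}
R:=\frac{q(X)}{p(X)}\cdot\frac UV,
\end{align}
where $X\sim P$ and $U,V\sim\mathrm{Erlang}(k,1)$ are independent.

\begin{lemma}[Moments]\label{lem:mom}
If $|t|<k$, then $\sup_{n,m}\E[r_1^t]<\infty$.
\end{lemma}

\begin{lemma}[Joint limit]\label{lem:joint}
The vector $(r_1,r_2,r_3,r_4)$ converges in distribution to a vector of four independent copies of $R$.
\end{lemma}

Both are proved in Appendix~\ref{app:lemmas}. The first is also Lemma~1 of \cite{AJ}; here it follows from one bound on a Beta density. The second is the Poisson limit of a multinomial distribution.

We also use the textbook criterion for convergence of means \cite[Sec.~2.5]{vdV}: if $Z_j\to Z$ in distribution and $\sup_j\E|Z_j|^{\alpha}<\infty$ for some $\alpha>1$, then
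\begin{align}\label{eq:means}
\E[Z_j]\to\E[Z].
\end{align}

\subsection{$L_1$- and $L_2$-Consistency}

\begin{theorem}[Theorems 3 and 4 in \cite{AJ}]\label{thm:main}
Under Assumptions~\ref{a:dom}--\ref{a:vol}, for every $k\ge5$ and $s\in[0,1]$,
\begin{align}
\lim_{n,m\to\infty}\E\bigl[(\widehat D_s-D_s)^2\bigr]=0 .
\end{align}
In particular, $\E|\widehat D_s-D_s|\to0$.
\end{theorem}

\begin{proof}
Jensen's inequality gives $A_n^{-4}\le\frac1n\sum_i r_i^{-4\gamma}$. Hence, by \eqref{eq:error} and Cauchy--Schwarz,
\begin{align}\label{eq:key}
\E\bigl[(\widehat D_s-D_s)^2\bigr]\le\E[S_n^4]^{1/2}\,\E[r_1^{-4\gamma}]^{1/2}.
\end{align}
The last factor is bounded by Lemma~\ref{lem:mom}, since $4\gamma<k$. It suffices to show that $\E[S_n^4]\to0$.

As $0\le\gamma\le1$, there is a constant $K$ with
\begin{align}
|f(r)|^{9/2}\le K\,(r^{19/4}+r^{-19/4}),\qquad r>0 .
\end{align}
By Lemma~\ref{lem:mom} and H\"older's inequality, all products of four factors $f(r_i)$, with repetitions allowed, are therefore uniformly bounded in $L_{9/8}$. Only $O(n^3)$ of the $n^4$ terms in the expansion of $S_n^4$ have a repeated index. Exchangeability, followed by Lemma~\ref{lem:joint} and \eqref{eq:means}, gives
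\begin{align}
\E[S_n^4]=\E\Bigl[\,\prod_{i=1}^4f(r_i)\Bigr]+O(1/n)\to\bigl(\E[f(R)]\bigr)^4 .
\end{align}

It remains to check that $f(R)$ has mean zero. Since $\E[U^t]=\Gamma(k+t)/\Gamma(k)$, for $|t|<k$ we have
\begin{align}
\Phi(t):=\E[R^t]=\frac{\Gamma(k+t)\Gamma(k-t)}{\Gamma(k)^2}\,C_{1-t},
\end{align}
which is finite by Assumption~\ref{a:dens}. This is the moment generating function of $\log R$, so $\Phi'(\gamma)=\E[R^\gamma\log R]$. The logarithmic derivative of the right-hand side at $\gamma$ is $G_{k,s}-D_s$. Therefore
\begin{align}\label{eq:centered}
\E[f(R)]=(G_{k,s}-D_s)\,\Phi(\gamma)-\Phi'(\gamma)=0,
\end{align}
as required.
\end{proof}

\subsection{Consistency of the Bisection}

The bisection starts from $[0,1]$ and evaluates $\widehat D_s$ at the midpoint of the current interval. It keeps the left half if the value is positive and the right half otherwise, and stops when the length is at most $\varepsilon\in(0,1)$. Let $\hat s$ be the last midpoint. The finite-grid argument of \cite{AJ} now recovers their Theorem~5.

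\begin{corollary}
If $P\ne Q$ and $k\ge5$, then $\PP(|\hat s-s^*|>\varepsilon)\to0$.
\end{corollary}

\begin{proof}
All possible midpoints lie in a finite set determined by $\varepsilon$. By Theorem~\ref{thm:main}, with probability tending to one, $\widehat D_s$ has the sign of $D_s$ at every $s\ne s^*$ in that set. On this event every retained closed interval contains $s^*$. The last one has length at most $\varepsilon$ and has $\hat s$ as an endpoint.
\end{proof}

\subsection{Smaller $k$ and Higher Moments}

The method of \cite{AJ} asks for $k>2\ell$ to reach $L_\ell$-consistency. The same two lemmas show that the estimator itself has no such restriction.

\begin{theorem}\label{thm:all}
Under Assumptions~\ref{a:dom}--\ref{a:vol}, if $s\in[0,1]$ and $k>1-s$, then $\E|\widehat D_s-D_s|^\ell\to0$ for every $1\le\ell<\infty$.
\end{theorem}

This covers every $k\ge2$, and also $k=1$ when $s>0$. The proof is in Appendix~\ref{app:all} and is not needed for Theorem~\ref{thm:main}.

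\section{Conclusion}

The $L_2$-consistency of the derivative estimator reduces to inequality \eqref{eq:key}, in which one factor is bounded and the other tends to zero. The correction $G_{k,s}$ is exactly the constant that makes $f(R)$ centered. Like the analysis in \cite{AJ}, the argument is purely asymptotic and gives no rate of convergence.

\onecolumn
\appendices

\section{Proofs of Lemmas \ref{lem:mom} and \ref{lem:joint}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:mom}}

Condition on $X_1=x\in\cM$. Put $N:=n-1$ and $F(\delta):=P(\cB(x,\delta))$. The assumptions give
\begin{align}\label{eq:mass}
a\,\delta^d\le F(\delta)\le b\,\delta^d\quad(0\le\delta\le\Delta),
\qquad a:=\frac{c_-\,r_{\cM}\,\bar c}{\max(1,\Delta)^d},\quad b:=c_+\bar c,
\end{align}
where the lower bound uses the concentric ball of radius $\delta/\max(1,\Delta)\le1$.

The function $F$ is the continuous distribution function of $\|X_j-x\|$, $j\ge2$. Hence $F(\rho_k(1))$ is the $k$-th smallest of $N$ independent uniform variables on $[0,1]$, and $Z:=NF(\rho_k(1))$ has density
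\begin{align}
\binom{N-1}{k-1}\Bigl(\frac zN\Bigr)^{k-1}\Bigl(1-\frac zN\Bigr)^{N-k}\le z^{k-1}e^{k-z},\qquad 0<z<N .
\end{align}
Since $\rho_k(1)\le\Delta$, \eqref{eq:mass} gives $Z/b\le N\rho_k(1)^d\le Z/a$. Thus, for every $t>-k$,
\begin{align}
\E\bigl[(N\rho_k(1)^d)^t\mid X_1=x\bigr]\le\max(a^{-t},b^{-t})\,e^k\,\Gamma(k+t).
\end{align}
The same bound holds for $m\nu_k(1)^d$, with $(Q,m)$ in place of $(P,N)$. The two variables are independent given $X_1$. Multiplying their bounds at the exponents $t$ and $-t$, and integrating over $x$, proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:joint}}

By Lebesgue's differentiation theorem, $P$-almost every $x$ satisfies
\begin{align}\label{eq:leb}
\frac{P(\cB(x,\delta))}{\bar c\,\delta^d}\to p(x)>0,\qquad
\frac{Q(\cB(x,\delta))}{\bar c\,\delta^d}\to q(x)>0\qquad(\delta\downarrow0).
\end{align}
Condition on $X_i=x_i$ for $i\le4$. Almost surely these points are distinct and satisfy \eqref{eq:leb}. Write
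\begin{align}\label{eq:rep}
r_i=\frac{q(x_i)}{p(x_i)}\cdot\frac{U_{n,i}}{V_{m,i}},\qquad
U_{n,i}:=(n-1)\,p(x_i)\,\bar c\,\rho_k(i)^d,\qquad
V_{m,i}:=m\,q(x_i)\,\bar c\,\nu_k(i)^d .
\end{align}

Fix $u_1,\dots,u_4>0$. Let $\cB_i$ be the closed ball about $x_i$ of volume $u_i/((n-1)p(x_i))$, and let $N_i$ count the points $X_5,\dots,X_n$ in it. The four balls are disjoint for large $n$, and $nP(\cB_i)\to u_i$ by \eqref{eq:leb}. So, for $z\in[0,1]^4$,
\begin{align}
\E\Bigl[\,\prod_{i=1}^4z_i^{N_i}\Bigr]
=\Bigl(1+\sum_{i=1}^4(z_i-1)P(\cB_i)\Bigr)^{n-4}
\to\prod_{i=1}^4e^{u_i(z_i-1)} .
\end{align}
The counts therefore converge jointly to independent Poisson variables with means $u_i$. Once the balls are disjoint, $U_{n,i}\le u_i$ holds exactly when $N_i\ge k$. Also $\PP(\mathrm{Poisson}(u)\ge k)=\PP(U\le u)$. Hence $(U_{n,i})_{i\le4}$ converges in distribution to four independent $\mathrm{Erlang}(k,1)$ variables.

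Counting $Y_1,\dots,Y_m$ instead gives the same limit for $(V_{m,i})_{i\le4}$. Under the conditioning, the first vector depends only on $X_5,\dots,X_n$ and the second only on the $Y_j$, so they are independent. By \eqref{eq:rep} and continuous mapping, the conditional law of $(r_i)_{i\le4}$ tends to the product of the laws of $(q(x_i)/p(x_i))\,U/V$. Apply this to a bounded continuous test function and integrate over $(x_1,\dots,x_4)\sim P^{\otimes4}$. Bounded convergence gives the lemma. \qed

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

Choose $\eta>0$ with $\gamma+\eta<k$. Both lemmas hold for every $k\ge1$, and the proof of \eqref{eq:centered} needs only $\gamma<k$. By Jensen's inequality and Lemma~\ref{lem:mom}, $\E[A_n^{-1}]\le\E[r_1^{-\gamma}]$ is bounded.

\medskip
\textbf{Convergence in probability.}
The function $|f(r)|^{1+\eta/2}$ is at most a constant times $r^{\gamma+\eta}+r^{-\gamma-\eta}$, so
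\begin{align}
J:=\sup_{n,m}\E|f(r_1)|^{1+\eta/2}<\infty .
\end{align}
For $T>0$ put $f_T:=\max(-T,\min(f,T))$ and $g:=f_T-\E[f_T(R)]$. Since $g$ is bounded and continuous with $\E[g(R)]=0$, Lemma~\ref{lem:joint} gives
\begin{align}
\E\Bigl[\Bigl(\frac1n\sum_{i=1}^ng(r_i)\Bigr)^2\Bigr]=\E[g(r_1)g(r_2)]+O(1/n)\to0 .
\end{align}
Together with $|f-f_T|\le T^{-\eta/2}|f|^{1+\eta/2}$, this yields
\begin{align}
\limsup_{n,m\to\infty}\E|S_n|\le JT^{-\eta/2}+\bigl|\E[f_T(R)]\bigr| .
\end{align}
The right-hand side tends to zero as $T\to\infty$, by \eqref{eq:centered} and dominated convergence. Since $A_n^{-1}$ is bounded in $L_1$, it follows that $\widehat D_s-D_s=S_n/A_n\to0$ in probability.

\medskip
\textbf{Moments.}
The variable $H:=G_{k,s}-\widehat D_s$ is the average of the $\log r_i$ with weights $r_i^\gamma/(nA_n)$. Jensen's inequality for these weights, followed by Cauchy--Schwarz, gives
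\begin{align}
e^{\pm\eta H}\le\frac1{A_n}\cdot\frac1n\sum_{i=1}^nr_i^{\gamma\pm\eta},
\qquad
\E\bigl[e^{\pm\eta H/2}\bigr]\le\E[A_n^{-1}]^{1/2}\,\E[r_1^{\gamma\pm\eta}]^{1/2}.
\end{align}
The last expression is bounded by Lemma~\ref{lem:mom}. Every moment of $\widehat D_s$ is therefore bounded uniformly in $n$ and $m$. Applying \eqref{eq:means} to $|\widehat D_s-D_s|^\ell$ completes the proof. \qed

\end{document}
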